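# Tail expectile process and Gaussian approximation with optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference about extreme expectiles rests on a Gaussian approximation of the tail empirical expectile process. For $n$ independent heavy-tailed observations with finite variance and tail index $\gamma<1/2$, Daouia, Girard and Stupfler obtained such an approximation under a second-order condition. Its relative error at an intermediate level $1-k/n$ is $o_{\mathbb P}(k^{-1/2})$. We show that regular variation alone suffices for this conclusion, and we bound the error explicitly. Under a second-order von Mises-type condition and two standard bias conditions, we then couple the same Gaussian process with the data so that the relative error at level $1-t/n$ is $O_{\mathbb P}(t^{-3/2}\log^4(e+t))$, uniformly in $1\le t\le k$. In this setting the exponent $3/2$ is optimal: no Gaussian process achieves $o_{\mathbb P}(k^{-3/2})$ uniformly in $k/2\le t\le k$. Both approximations hold jointly with an approximation of the tail quantile process.

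**Keywords:** Asymmetric least squares, Coupling, Expected shortfall, Expectile, Heavy tails, Strong approximation.

## 1. Introduction

Newey and Powell [17] defined the expectile of order $\tau\in(0,1)$ of an integrable random variable $Y$ by
$$\xi_\tau=\arg\min_{\theta\in\mathbb R}\mathbb E\{\eta_\tau(Y-\theta)-\eta_\tau(Y)\},\qquad \eta_\tau(y)=|\tau-\mathbf 1(y\le0)|\,y^2 .$$
Using $|y|$ instead of $y^2$ gives the quantile $q_\tau$. For $\tau\ge1/2$, expectiles are risk measures that are both coherent and elicitable (Bellini *et al.* [2], Ziegel [20]), which explains the interest in estimating them at levels close to one.

The theory at central levels is developed in Holzmann and Klar [14]. At a single intermediate level $1-k/n$, with $k\to\infty$ and $k/n\to0$, asymptotic normality was proved by Daouia *et al.* [7], and extended to time series by Davison *et al.* [10] and to short tails by Daouia *et al.* [9]. The closest work to ours is Daouia, Girard and Stupfler [8]. Their Theorems 1 and 2 give the sharpest approximation of the whole tail expectile process that we know of. They require a second-order condition and a bias condition, and their remainder at level $1-ks/n$ is $o_{\mathbb P}(k^{-1/2}s^{-1/2-\varepsilon})$. The true order of this remainder is not determined there. For order statistics, by contrast, rates have long been available (Komlós *et al.* [15], Csörgő *et al.* [6]).

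We address this question for independent data with finite variance and tail index $0<\gamma<1/2$. In Section 2, Theorem 1 gives an approximation with an explicit remainder under regular variation only. Under a von Mises-type condition and two bias conditions, Theorem 2 reduces the remainder to $O_{\mathbb P}((ks)^{-3/2}\log^4(e+ks))$ for $ks\ge1$. Theorem 3 shows that, under the same conditions, the exponent $3/2$ cannot be improved by any Gaussian process. Section 3 gives a consequence for Expected Shortfall, and Section 4 concludes. All proofs are in the Supplementary Material below.

Linearizing the estimating equation leaves an error of order $1/k$, so we proceed differently. We write the expectile process as an exact linear transform of a process close to a time-changed compensated Poisson process. We follow the latter by a Brownian motion with a small adapted drift, and then remove the drift. Adding a control and paying for it through Girsanov's theorem is an idea from the ergodic theory of stochastic equations (Butkovsky *et al.* [4], Kulik and Scheutzow [16]). The resolution we use, about $\sqrt k$ cells, is familiar from asymptotic equivalence theory (Brown *et al.* [3]). Recent couplings for linear functionals of the empirical measure can be found in [5, 18].

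## 2. Tail empirical expectile process

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with order statistics $Y_{1,n}\le\dots\le Y_{n,n}$. Put
$$\widetilde\xi_\tau=\arg\min_{u\in\mathbb R}\sum_{i=1}^n\eta_\tau(Y_i-u),\qquad \widehat q_{1-t/n}=Y_{n-\lfloor t\rfloor,n}.$$
Throughout, $k=n(1-\tau_n)\to\infty$, $k/n\to0$, and $\ell(t)=\log(e+t)$. We index the tail processes by $t=ks$, $s\in(0,1]$. A bound $O_{\mathbb P}(r_n(t))$ holds uniformly in $t$ if the supremum of the error divided by $r_n(t)$ is bounded in probability. As usual, the sample is realized on a suitable probability space.

### 2.1. Statistical model and preliminary results

Let $U(z)=q_{1-1/z}$ and $\mu=\mathbb E(Y)$. Our basic assumption is:

$\mathcal C_1(\gamma)$: $\ \mathbb E|\min(Y,0)|^2<\infty$, $\ 0<\gamma<1/2$, and $U(zx)/U(z)\to x^\gamma$ as $z\to\infty$ for all $x>0$.

It implies $\mathbb E(Y^2)<\infty$ and, with $c=\gamma^{-1}-1>1$, that $\xi_\tau\sim c^{-\gamma}q_\tau$ as $\tau\to1$ (see [2]). The results of [8] need in addition:

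$\mathcal C_2(\gamma,\rho,A)$: $\ \{U(zx)/U(z)-x^\gamma\}/A(z)\to x^\gamma(x^\rho-1)/\rho$ for all $x>0$, where $\rho\le0$ and $A$ tends to zero with ultimately constant sign.

For $\varepsilon\in(0,1/2-\gamma)$, we measure the distance to a Pareto tail by
$$\omega(z)=\frac1{U(z)}+\sup_{0<v\le2c}v^{\gamma+\varepsilon}\left|\frac{U(z/v)}{U(z)}-v^{-\gamma}\right|,\qquad \Delta_n=\sup_{0<s\le1}s^\varepsilon\,\omega\Big(\frac n{ks}\Big).$$

**Proposition 1.** *Under $\mathcal C_1(\gamma)$, $\omega(z)\to0$ as $z\to\infty$, and hence $\Delta_n\to0$. If $\mathcal C_2(\gamma,\rho,A)$ also holds, then $\Delta_n=O(|A(n/k)|+1/q_{\tau_n})$.*

Our sharpest result uses a condition of von Mises type:

$\mathcal D(\gamma,A_*)$: $\ U$ is locally absolutely continuous near infinity, where $|zU'(z)/U(z)-\gamma|\le A_*(z)$ almost everywhere, for a regularly varying function $A_*$ tending to zero.

It holds for the Pareto, Fréchet, Burr and Student distributions, among others.

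Finally, for a standard Brownian motion $W_n$, define
$$\mathcal Tf(u)=\gamma(1-\gamma)\,u^{\gamma-1}\int_0^uf(v)\,v^{-\gamma-1}dv,\qquad Z_n(t)=\mathcal TW_n(ct).$$
In terms of the Brownian motion $\overline W_n(v)=W_n(ckv)/\sqrt{ck}$,
$$Z_n(ks)=\frac{\gamma^2\sqrt c}{\sqrt k}\,s^{\gamma-1}\int_0^s\overline W_n(v)\,v^{-\gamma-1}dv,$$
which is exactly the Gaussian term in Theorems 1 and 2 of [8].

### 2.2. Main results

Our first result requires no second-order condition and no bias condition.

**Theorem 1.** *Assume $\mathcal C_1(\gamma)$. There are standard Brownian motions $W_n$ such that, for any $\varepsilon\in(0,1/2-\gamma)$ and uniformly in $t=ks\in[1,k]$,*
$$\frac{\widetilde\xi_{1-t/n}}{\xi_{1-t/n}}=1+Z_n(t)+O_{\mathbb P}\left(\frac{\ell(t)^4}{t^{3/2}}+\frac{\Delta_n}{\sqrt k}\,s^{-1/2-2\varepsilon}\right),$$
*and $\widehat q_{1-t/n}=U(n/V_n(t))$, where $V_n(t)=t-W_n(t)+O_{\mathbb P}(t^{1/4}\ell(t))$.*

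**Corollary 1.** *Assume $\mathcal C_1(\gamma)$, and let $\mathcal E_n(t)=\widetilde\xi_{1-t/n}/\xi_{1-t/n}-1-Z_n(t)$ be the remainder in Theorem 1.*

*(i) For any $\varepsilon>0$, $\mathcal E_n(ks)=o_{\mathbb P}(k^{-1/2}s^{-1/2-\varepsilon})$ uniformly in $s\in(0,1]$.*

*(ii) If $\mathcal C_2(\gamma,\rho,A)$ holds and $\sqrt k\,(|A(n/k)|+1/q_{\tau_n})=O(1)$, then $\mathcal E_n(t)=O_{\mathbb P}(1/t)$ uniformly in $t\in[1,k]$.*

Part (i) is the conclusion of Theorem 2 of [8], obtained without $\mathcal C_2(\gamma,\rho,A)$, without $\rho<0$ and without $\sqrt kA(n/k)=O(1)$. Theorem 1 of [8] divides by $\xi_{\tau_n}$ instead and expands the deterministic factor $\xi_{1-ks/n}/\xi_{\tau_n}$, which we keep exact. Part (ii) improves the order of the error from $o_{\mathbb P}(k^{-1/2})$ to $O_{\mathbb P}(k^{-1})$ under the bias conditions used in the applications of [8].

When the tail is smooth, the term in $\Delta_n$ can be removed altogether.

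**Theorem 2.** *Assume $\mathcal C_1(\gamma)$, $\mathcal D(\gamma,A_*)$ and $\sqrt k\,(A_*(n/k)+1/q_{\tau_n})=O(1)$. There are standard Brownian motions $W_n$ such that, uniformly in $t\in[1,k]$,*
$$\frac{\widetilde\xi_{1-t/n}}{\xi_{1-t/n}}=1+Z_n(t)+O_{\mathbb P}\left(\frac{\ell(t)^4}{t^{3/2}}\right),\qquad \frac{\widehat q_{1-t/n}}{q_{1-t/n}}=1+\gamma\frac{W_n(t)}t+O_{\mathbb P}\left(\frac{\ell(t)}{t^{3/4}}\right).$$

This accuracy has no counterpart for quantiles. The tail quantile process has relative jumps of order $1/k$, so no continuous process approximates it to within $o_{\mathbb P}(1/k)$. Our last main result shows that the exponent $3/2$ is the best possible.

**Theorem 3.** *Under the conditions of Theorem 2, there is $a>0$ with the following property. For any continuous Gaussian processes $G_n$ on $[k/2,k]$, with arbitrary means and covariances and arbitrarily coupled with the sample,*
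$$\liminf_{n\to\infty}\ \mathbb P\left(\sup_{k/2\le t\le k}\left|\frac{\widetilde\xi_{1-t/n}}{\xi_{1-t/n}}-1-G_n(t)\right|>\frac a{k^{3/2}}\right)\ge\frac1{10}.$$

**Remark 1.** Theorem 2 is a bound in probability. The bias and skewness of $\widetilde\xi_{1-t/n}$ are absorbed into the coupling, at the price of events of small probability. The theorem therefore does not give moment bounds or Berry–Esseen bounds of the same order.

## 3. Estimation of tail Expected Shortfall

The expectile-based Expected Shortfall of [8] and its empirical version are
$$\mathrm{XES}_{\tau_n}=\int_0^1\xi_{1-ks/n}\,ds,\qquad \widetilde{\mathrm{XES}}_{\tau_n}=\int_0^1\widetilde\xi_{1-ks/n}\,ds .$$
Corollary 1(i) frees Theorem 6 of [8] from all of its second-order assumptions.

**Corollary 2.** *Under $\mathcal C_1(\gamma)$, for every intermediate sequence $k$,*
$$\sqrt k\left(\frac{\widetilde{\mathrm{XES}}_{\tau_n}}{\mathrm{XES}_{\tau_n}}-1\right)\xrightarrow{d}\mathcal N\left(0,\frac{2\gamma^3(1-\gamma)(3-4\gamma)}{(1-2\gamma)^3}\right).$$

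## 4. Concluding remarks

Under the conditions of Theorem 2, the best error of a Gaussian approximation on $[k/2,k]$ lies between the orders $k^{-3/2}$ and $k^{-3/2}\log^4k$. We have not determined the exact logarithmic factor. Nor do we claim that the term in $\Delta_n$ in Theorem 1, or the rate for the quantile process, is sharp. The restriction $\gamma<1/2$ is inherent to this form of approximation, since the integral defining $Z_n$ diverges otherwise.

## Supplementary Material

We write $C$ for deterministic constants, $h=\ell^{0.1}$, and $\alpha=\min(\gamma,1/2-\gamma)/3$. The process $N$ is a unit-rate Poisson process with points $\Gamma_1<\Gamma_2<\cdots$, and $\widetilde N(v)=N(v)-v$. Couplings with a common marginal are glued together without further mention. We use three classical facts.

**(F1)** By the law of the iterated logarithm, $\sup_{v>0}|\widetilde N(v)|/(\sqrt v\,h(v))$ is almost surely finite. For a Brownian motion $W$, so is $\sup_{v\ge1}(|W(v)|+v|\mathcal TW(v)|)/(\sqrt v\,h(v))$.

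**(F2)** (Komlós *et al.* [15]; see Section 7.5 of [12].) There are a coupling of $N$ with a Brownian motion $B$ and constants $C,\lambda>0$ such that, for all $T\ge2$ and $x>0$,
$$\mathbb P\Big(\sup_{v\le T}|\widetilde N(v)-B(v)|>C\log T+x\Big)\le Ce^{-\lambda x}.$$

**(F3)** (Goldstein [13]; see Chapter 4 of [19].) Two random sequences $(X_j)$ and $(X'_j)$ in a Polish space can be coupled so that, for every $m$, $\mathbb P(X_j\ne X'_j\text{ for some }j\ge m)$ equals the total variation distance between the laws of $(X_j)_{j\ge m}$ and $(X'_j)_{j\ge m}$.

### A. Preliminary results and their proofs

Fix $C_0>0$. Let $\mathcal R$ be the class of pairs $(R,\kappa)$ such that:

- $R:(0,\infty)\to(0,\infty)$ is locally absolutely continuous, and $g(v)=-vR'(v)/R(v)$ satisfies $|g(v)-\gamma|\le\min(\alpha,C_0v^{-1/2})$ almost everywhere;
- $\kappa$ is continuous and piecewise $C^1$ on $[1,\infty)$, with $|\kappa(u)-1|+u|\kappa'(u)|\le C_0u^{-1/2}$.

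The function $R$ is then a decreasing bijection of $(0,\infty)$. We write $X=O_*(r)$ if $|X|\le Kr$ for all values of the arguments considered, with a random variable $K$ that is bounded in probability uniformly over $\mathcal R$.

For $u>0$, let $x(u)$ and $x_0(u)$ be the positive solutions of
$$c\sum_i(R(\Gamma_i)-x)_+=ux,\qquad c\int_0^\infty(R(v)-x_0)_+\,dv=ux_0 .\tag{1}$$
Then $x=R\circ\theta$ and $x_0=R\circ\theta_0$, where $\theta$ and $\theta_0$ are the inverses of
$$\chi(v)=c\sum_{\Gamma_i\le v}\Big(\frac{R(\Gamma_i)}{R(v)}-1\Big)=\frac c{R(v)}\int_0^vN(r)|R'(r)|\,dr,$$
$$\chi_0(v)=c\int_0^v\Big(\frac{R(r)}{R(v)}-1\Big)dr=\frac c{R(v)}\int_0^vr|R'(r)|\,dr .$$
The process $\chi$ is continuous, adapted to $N$, and strictly increasing after $\Gamma_1$. Each $\theta(u)$ is therefore a stopping time.

Put $M=N\circ\theta$, $S=\gamma u+(1-\gamma)M$ and $S_0=\gamma u+(1-\gamma)\theta_0$. Differentiating (1) from the right, and differentiating $\chi$ almost everywhere, gives
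$$x'=-\frac{\gamma x}S,\qquad x_0'=-\frac{\gamma x_0}{S_0},\qquad \chi'(v)=g(v)\,\frac{\chi(v)+cN(v)}v.\tag{2}$$
For $u\ge1$, still using right derivatives, define
$$y=\kappa\Big(\frac x{x_0}-1\Big),\qquad J(u)=\frac{u^{1-\gamma}y(u)}{\gamma(1-\gamma)},\qquad w(u)=u^{\gamma+1}J'(u)=\frac{u^2y'(u)+(1-\gamma)u\,y(u)}{\gamma(1-\gamma)} .$$

**Lemma 1.** *For $u'\ge u\ge1$:*

*(i) $\theta(u)$, $\theta_0(u)$ and $M(u)$ are all $u+O_*(\sqrt u\,h(u))$, and $x(u)/x_0(u)-1=O_*(h(u)/\sqrt u)$;*

*(ii) $\theta(u')-\theta(u)=u'-u+O_*(h(u)/\sqrt u)\,\{\theta(u')-\theta(u)\}$;*

*(iii) $w(u)=\widetilde N(\theta(u))+O_*(h(u)^2)$.*

*Proof.* For $0<r\le v$ we have $R(r)/R(v)=(v/r)^\gamma e^E$, with $|E|\le\min(\alpha\log(v/r),2C_0r^{-1/2})$. Hence $R(r)/R(v)\le(v/r)^{\gamma+\alpha}$ and
$$|R(r)/R(v)-(v/r)^\gamma|\le2C_0r^{-1/2}(v/r)^{\gamma+\alpha}.$$
Since $c\int_0^v((v/r)^\gamma-1)\,dr=v$ and $\gamma+\alpha<1/2$, it follows that
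$$|\chi_0(v)-v|\le C\sqrt v,\qquad|\chi(v)-\chi_0(v)|\le C\int_0^v|\widetilde N(r)|\,(v/r)^{\gamma+\alpha}\,\frac{dr}r.\tag{3}$$
By (F1), $\chi(v)=v+O_*(\sqrt v\,h(v))$ for all $v>0$. Inverting, $\theta(u)/u$ and $u/\theta(u)$ are $O_*(1)$ for $u\ge1$, and likewise for $\theta_0$. The first assertion of (i) follows.

Let $y_0=x/x_0-1$. Between $\theta_0(u)$ and $\theta(u)$ we have $g(v)/v=\gamma/u+O_*(hu^{-3/2})$. As $\log(1+y_0)=-\int_{\theta_0}^\theta g(v)\,dv/v$, we get
$$y_0=-\gamma(\theta-\theta_0)/u+O_*(h^2/u),\tag{4}$$
which completes (i).

By (2), $\chi'(v)=1+O_*(h(v)/\sqrt v)$ almost everywhere. Integrating over $[\theta(u),\theta(u')]$ gives (ii).

By (2), (i) and the bounds $S,S_0\ge\gamma u$,
$$\frac{u^2y_0'}{\gamma(1-\gamma)}=(1+y_0)\frac{u^2}{SS_0}(M-\theta_0)=M-\theta_0+O_*(h^2).$$
Adding $uy_0/\gamma$ and using (4) yields $M-\theta+O_*(h^2)=\widetilde N(\theta)+O_*(h^2)$. To obtain $w$, this quantity is multiplied by $\kappa=1+O(u^{-1/2})$, and $u^2\kappa'y_0/(\gamma(1-\gamma))=O_*(h)$ is added. Both operations change it by $O_*(h^2)$, which proves (iii). ∎

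Define a grid by $u_0=0$, $u_1=1$, and $u_{j+1}=u_j+L_j$ with $L_j=\sqrt{u_j}\,\ell(u_j)^{2.3}$ for $j\ge1$. Note that $u_j\ge j$ and that $u_{j+1}/u_j$ is bounded for $j\ge1$.

**Lemma 2.** *One can construct $N$, a filtration $(\mathcal F(u))$ and an $(\mathcal F(u))$-Brownian motion $B$ such that $w(u_j)$ and $J(u_j)$ are $\mathcal F(u_j)$-measurable for $j\ge1$, and*
$$e_j(u):=w(u)-w(u_j)-\{B(u)-B(u_j)\}=O_*(\ell(u_j)^{1.7}),\qquad j\ge1,\ u\in[u_j,u_{j+1}].$$

*Proof.* Let $(N_j,B_j)_{j\ge0}$ be independent copies of the coupling in (F2). Put $N^{(0)}=N_0$. Given $N^{(j-1)}$, let $\vartheta_j$ be the time at which its process $\chi$ reaches $u_j$, and set
$$N^{(j)}(v)=N^{(j-1)}(v\wedge\vartheta_j)+N_j((v-\vartheta_j)_+).$$
By the strong Markov property each $N^{(j)}$ is a Poisson process, and $\vartheta_j\uparrow\infty$ by Lemma 1(i). Thus $N=\lim_jN^{(j)}$ is a Poisson process with $\theta(u_j)=\vartheta_j$.

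For $u_j\le u<u_{j+1}$, set $B(u)=B(u_j)+B_j(u-u_j)$, with $B$ continuous and $B(0)=0$. Let $\mathcal F(u)$ be generated by $(N_i,B_i)_{i<j}$ and by $B_j$ on $[0,u-u_j]$. Then $B$ is an $(\mathcal F(u))$-Brownian motion. The path of $N$ up to $\theta(u_j)$ is $\mathcal F(u_j)$-measurable, and it determines $w(u_j)$ and $J(u_j)$.

Use (F2), the Gaussian maximal inequality, and the Borel–Cantelli lemma over $j$ and over integer endpoints. For all $j,v,v'\ge0$, they give
$$\widetilde N_j(v)-B_j(v)=O_*(\ell(j+v)),\qquad B_j(v)-B_j(v')=O_*\Big(\sqrt{(1+|v-v'|)\,\ell(j+v+v')}\Big).\tag{5}$$
For $u\in[u_j,u_{j+1}]$, take $v=\theta(u)-\theta(u_j)$ and $v'=u-u_j$. Lemma 1(i) gives $v=O_*(L_j)$, and then Lemma 1(ii) gives $v-v'=O_*(\ell(u_j)^{2.4})$. By Lemma 1(iii),
$$e_j(u)=\widetilde N_j(v)-B_j(v')+O_*(h(u_j)^2),$$
and (5) concludes the proof. ∎

The next lemma is a standard tool of the control method; see the Appendix of [4].

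**Lemma 3.** *Let $B$ be a Brownian motion in some filtration. Let $f$ be absolutely continuous, with $f(0)=0$ and $f'$ progressively measurable. If $\mathbb P(\int_0^\infty f'^2>\delta^2)\le\delta$, then the laws of $B+f$ and $B$ are within total variation distance $2\delta$.*

*Proof.* Stop $f$ when $\int_0^u f'^2$ reaches $\delta^2$. This changes $f$ with probability at most $\delta$. After stopping, Girsanov's theorem gives a measure $\mathbb Q$ under which $B+f$ is a Brownian motion, and the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is at most $\delta^2/2$. Pinsker's inequality bounds their distance by $\delta/2$. ∎

**Proposition 2.** *For each $(R,\kappa)\in\mathcal R$, the process $N$ can be coupled with a standard Brownian motion $W$ so that, for $u\ge1$ and $t\ge1$,*
$$y(u)=\mathcal TW(u)+O_*(u^{-3/2}\ell(u)^4),\qquad\Gamma_{\lfloor t\rfloor+1}=t-W(t)+O_*(t^{1/4}\ell(t)).$$

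*Proof.* **Step 1: adding a drift.** In the setting of Lemma 2, we build $W^*=B+f$, with $f=0$ on $[0,1]$. For $u\ge1$ write
$$D(u)=w(u)-W^*(u),\qquad H(u)=J(u)-\int_0^uW^*(v)v^{-\gamma-1}dv,$$
so that $H'(u)=D(u)u^{-\gamma-1}$. Put $D_j=D(u_j)$ and $H_j=H(u_j)$. On $[u_j,u_{j+1}]$, with $\sigma=(u-u_j)/L_j$, define recursively
$$f(u)=f(u_j)+D_j\sigma+\beta_j\sigma(1-\sigma),$$
where $\beta_j$ solves
$$H_j+\int_{u_j}^{u_{j+1}}\{D_j(1-\sigma)-\beta_j\sigma(1-\sigma)\}\,u^{-\gamma-1}du=0.$$
The coefficients are $\mathcal F(u_j)$-measurable, so $f'$ is adapted. Moreover $|\beta_j|\le C(|D_j|+u_j^{\gamma+1}|H_j|/L_j)$.

On this block, $D(u)=D_j(1-\sigma)-\beta_j\sigma(1-\sigma)+e_j(u)$. All earlier errors therefore cancel at its end:
$$D_{j+1}=e_j(u_{j+1}),\qquad H_{j+1}=\int_{u_j}^{u_{j+1}}e_j(u)\,u^{-\gamma-1}du .$$
Since $D_1$ and $H_1$ are $O_*(1)$, Lemma 2 shows that $D_j$, $\beta_j$ and $u_j^{\gamma+1}H_j/L_j$ are all $O_*(\ell(u_j)^{1.7})$. Consequently, for $u\ge1$,
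$$D(u)=O_*(\ell(u)^{1.7}),\qquad y(u)-\mathcal TW^*(u)=\gamma(1-\gamma)u^{\gamma-1}H(u)=O_*(u^{-3/2}\ell(u)^4).\tag{6}$$
Also $f'(u)=O_*(u^{-1/2}\ell(u)^{-0.6})$. Hence, for $b\ge1$,
$$\int_b^\infty f'(u)^2du=O_*(\ell(b)^{-0.2}),\qquad\sup_{[0,b]}|f|=O_*(\sqrt b).\tag{7}$$

**Step 2: the drift is asymptotically undetectable.** For a path $\phi$, let
$$\Pi_T\phi=\Big(\phi(u),\int_0^u\phi(v)v^{-\gamma-1}dv\Big)_{u\ge T}.$$
We claim that the total variation distance between the laws of $\Pi_TW^*$ and $\Pi_TB$ tends to zero as $T\to\infty$, uniformly over $\mathcal R$.

Let $T$ be large, $b=T^{1/2-\gamma}\le T/2$, and $f_1(u)=f(u\wedge b)$. Define $f_2=0$ on $[0,T/2]$ and $f_2=f(b)$ on $[T,\infty)$. On $[T/2,T]$, set $f_2=f(b)\sigma+\beta\sigma(1-\sigma)$ with $\sigma=2u/T-1$, and choose $\beta$ so that
$$\int_0^Tf_2(v)v^{-\gamma-1}dv=\int_0^Tf_1(v)v^{-\gamma-1}dv .$$
Because $f=0$ on $[0,1]$, the right side is at most $\gamma^{-1}\sup_{[0,b]}|f|$ in absolute value. Thus $\beta=O_*(T^\gamma\sqrt b)$ and
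$$\int_0^\infty f_2'^2=O_*(bT^{2\gamma-1})=O_*(T^{\gamma-1/2}).$$

The drift $\bar f=f-f_1+f_2$ is adapted, and $\Pi_T(B+\bar f)=\Pi_TW^*$. By (7), $\int_0^\infty\bar f'^2=O_*(\ell(T)^{-0.2})$. Lemma 3 proves the claim.

**Step 3: removing the drift.** Apply (F3) to the restrictions of $\Pi_0W^*$ and $\Pi_0B$ to the intervals $[m,m+1]$, $m\ge0$. By Step 2, we obtain a standard Brownian motion $W$ and a time $T_*=O_*(1)$ such that $W=W^*$ and $\mathcal TW=\mathcal TW^*$ on $[T_*,\infty)$.

On $[1,T_*]$, the processes $y$, $w$, $W$ and $\mathcal TW$ are all $O_*(1)$, by Lemma 1 and (F1). So (6) remains true with $W$ in place of $W^*$. This gives the first assertion and, by Lemma 1(iii),
$$W(u)=\widetilde N(\theta(u))+O_*(\ell(u)^{1.7}),\qquad u\ge1 .$$

Finally, let $v=\Gamma_{\lfloor t\rfloor+1}$ and $u=\chi(v)$. Both are $t+O_*(\sqrt t\,h(t))$. Once $t$ exceeds a threshold that is $O_*(1)$, we have $u\ge1$ and $\theta(u)=v$. The Brownian increment bound in (5), applied to $W$, then gives
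$$\lfloor t\rfloor+1-v=\widetilde N(v)=W(u)+O_*(\ell(t)^{1.7})=W(t)+O_*(t^{1/4}\ell(t)).$$
Below the threshold, all the terms in the second assertion are $O_*(1)$. ∎

We now link the Poisson model with the sample. Write $Y_{n-i+1,n}=U(n/V_i)$, where $V_1<\dots<V_n$ are the order statistics of $n$ uniform variables on $(0,n)$. Let $\bar v=2ck$ and $t^*=t/(1-2t/n)$. The first-order condition for $\xi_{1-t/n}$ reads
$$\int_0^n(U(n/v)-\xi_{1-t/n})_+\,dv=t^*(\xi_{1-t/n}-\mu).\tag{8}$$

**Lemma 4.** *Assume $\mathcal C_1(\gamma)$.*

*(i) The sample can be coupled with $N$ so that, with probability tending to one, the points $V_i\le\bar v$ are exactly the points $\Gamma_i\le\bar v$.*

*(ii) Let $\check\xi(t)$ solve $\sum_i(Y_i-z)_+=t^*(z-\mu)$ in $z$. Then $\sup_{0<t\le k}|\widetilde\xi_{1-t/n}-\check\xi(t)|=O_{\mathbb P}(n^{-1/2})$.*

*Proof.* (i) Given their numbers, both configurations consist of independent uniform points. The total variation distance between the binomial $(n,\bar v/n)$ and Poisson $(\bar v)$ laws is at most $\bar v/n$ (Barbour and Hall [1]).

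(ii) The sample expectile solves the same equation with the sample mean $\overline Y_n$ in place of $\mu$. The function $z\mapsto t^*z-\sum_i(Y_i-z)_+$ has slope at least $t^*$, so the two solutions differ by at most $|\overline Y_n-\mu|$. ∎

From now on we work on the event in Lemma 4(i), intersected with $\{\Gamma_{\lfloor k\rfloor+1}<\bar v\}$. Its probability tends to one. On it, $V_n(t):=V_{\lfloor t\rfloor+1}$ equals $\Gamma_{\lfloor t\rfloor+1}$ for all $t\le k$.

### B. Proofs of the main results

**Proof of Proposition 1.** The first assertion follows from Proposition B.1.10 of [11]. It states that, for any $\delta>0$ and for $z,zx$ large enough,
$$|U(zx)/U(z)-x^\gamma|\le\delta x^\gamma\max(x^\varepsilon,x^{-\varepsilon}).$$
Under $\mathcal C_2(\gamma,\rho,A)$, Theorem 2.3.9 of [11] bounds the same quantity by $C|A(z)|x^{\gamma+\varepsilon}$ for $x\ge1/(2c)$. As $|A|$ is regularly varying with index $\rho\le0$, Potter's bounds give $s^\varepsilon|A(z/s)|\le C|A(z)|$ for $s\le1$. The second assertion follows. ∎

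**Proof of Theorem 1.** Take $N$ and $W_n=W$ from Proposition 2, with $R(v)=v^{-\gamma}$ and $\kappa=1$, so that $x_0(u)=u^{-\gamma}$. The quantile statement is immediate. By Lemma 4(ii), replacing $\widetilde\xi_{1-t/n}$ by $\check\xi(t)$ causes a relative error $O_{\mathbb P}(n^{-1/2}/q_{\tau_n})=O_{\mathbb P}(\Delta_nk^{-1/2})$. It remains to compare $\check\xi(t)/\xi_{1-t/n}-1$ with $y(ct)$.

Let $T=k2^{-m}\ge1$ for an integer $m\ge0$, let $t\in[T/2,T]$ with $t\ge1$, and write $\omega=\omega(n/T)$. Then $\omega\le2^{m\varepsilon}\Delta_n$, and $\omega\to0$ uniformly in $m$. All bounds below are uniform in $m$ and $t$. Put
$$Q(v)=\frac{U(n/v)}{U(n/T)},\qquad Q_0(v)=\Big(\frac vT\Big)^{-\gamma},\qquad b=\frac{\xi_{1-t/n}}{U(n/T)},\qquad b_0=Q_0(ct).$$
The number $b_0$ stays in a compact subset of $(0,\infty)$. On $(0,2cT]$ we have $|Q-Q_0|\le\omega(v/T)^{-\gamma-\varepsilon}$. Since $Q$ is nonincreasing, there is $\delta_0>0$ such that, for $n$ large and $|z-b_0|\le\delta_0$, the interval $\{Q>z\}$ has right endpoint
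$$\nu(z)=Tz^{-1/\gamma}+O(\omega T)<2cT.\tag{9}$$

We have $t^*-t=O(\omega T)$, because $T/n\le C/U(n/T)$. Also $\int_0^n(Q-b_0)_+\,dv=tb_0+O(\omega T)$. After division by $U(n/T)$, equation (8) is thus satisfied at $b_0$ up to $O(\omega T)$. The difference of its two sides has slope at least $t$ in absolute value, so $b=b_0+O(\omega)$.

Let $d=(\check\xi(t)-\xi_{1-t/n})/U(n/T)$ and $d_0=b_0\,y(ct)$. Let $n_1(z)=\#\{i:Q(V_i)>z\}$ and $n_0(z)=\#\{i:Q_0(\Gamma_i)>z\}$. The equations defining $d$ and $d_0$ are
$$\begin{aligned}t^*d+\int_0^dn_1(b+z)\,dz&=\Psi:=\int_0^{2cT}(Q-b)_+\,d\widetilde N,\\ t\,d_0+\int_0^{d_0}n_0(b_0+z)\,dz&=\Psi_0:=\int_0^{ct}(Q_0-b_0)\,d\widetilde N.\end{aligned}\tag{10}$$
Introduce
$$\zeta_m=T^{-1/2}\sup_{v\le2cT}\left\{\frac1\omega\Big|\int_0^v(Q-Q_0)\,d\widetilde N\Big|+\Big|\int_0^vQ_0\,d\widetilde N\Big|+|\widetilde N(v)|\right\}.$$
As $\gamma+\varepsilon<1/2$, Doob's inequality gives $\mathbb E\zeta_m^2\le C$. Summing over $m$ shows that both $\zeta_m=O_{\mathbb P}(2^{m\varepsilon})$ and $\zeta_m=O_{\mathbb P}(\ell(T))$ hold uniformly in $m$.

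The function $(Q-b)_+-(Q-b)\mathbf 1_{(0,ct]}$ is supported between $ct$ and $\nu(b)$. There it is monotone and $O(\omega)$, so its total variation is $O(\omega)$. Integration by parts and (10) therefore give
$$|\Psi-\Psi_0|\le C\omega\sqrt T\,\zeta_m,\qquad|d|+|d_0|\le C\zeta_m/\sqrt T.\tag{11}$$

By Lemma 1(i), $d_0=O_{\mathbb P}(h(T)/\sqrt T)$. Hence $|d_0|\le\delta_0/2$ for all $T\ge T_0$, where $T_0=O_{\mathbb P}(1)$. Chernoff's bound and the Borel–Cantelli lemma give $N(v')-N(v)=O_{\mathbb P}(v'-v+\ell(v'))$ uniformly in $v\le v'$. With (9), this shows that for $T\ge T_0$ and $|z|\le|d_0|$,
$$n_1(b+z)-n_0(b_0+z)=O_{\mathbb P}(\omega T+\ell(T)).$$
Now insert $d_0$ into the first equation of (10), whose left side has slope at least $T/2$. Using (11), we obtain
$$d-d_0=O_{\mathbb P}\big(\omega\zeta_mT^{-1/2}+h(T)\ell(T)T^{-3/2}\big).$$
This also holds for $T<T_0$, where $|d|+|d_0|=O_{\mathbb P}(1)$ by (11).

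Since $b=b_0+O(\omega)$, the same bound applies to $d/b-d_0/b_0=\check\xi(t)/\xi_{1-t/n}-1-y(ct)$. Finally $2^m\le1/s$, so
$$\omega\zeta_mT^{-1/2}=O_{\mathbb P}(\Delta_nk^{-1/2}s^{-1/2-2\varepsilon}).$$
Proposition 2 completes the proof. ∎

**Proof of Corollary 1.** For (i) we may take $\varepsilon$ small. For $t\ge1$, apply Theorem 1 with $\varepsilon/2$, and note that $\ell(t)^4t^{-3/2}\le Ck^{-\varepsilon}k^{-1/2}s^{-1/2-\varepsilon}$.

For $t<1$ we have $\overline Y_n\le\widetilde\xi_{1-t/n}\le Y_{n,n}$ and $\xi_{1-t/n}\ge\xi_{1-1/n}\sim c^{-\gamma}U(n)$, so the ratio of the two expectiles is $O_{\mathbb P}(1)$. The law of the iterated logarithm at zero gives $Z_n(t)=O_{\mathbb P}(t^{-1/2-\varepsilon})$. Thus $\mathcal E_n(t)=O_{\mathbb P}(k^{-\varepsilon}k^{-1/2}s^{-1/2-\varepsilon})$ there too.

For (ii), use Proposition 1 and Theorem 1 with $\varepsilon\le1/4$. ∎

**Proof of Theorem 2.** The bias condition gives $k=O(U(n/k)^2)=o(n/k)$, so $k^2=o(n)$. Define
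$$R(v)=U(n/v)-\mu\quad(v\le\bar v),\qquad R(v)=R(\bar v)(v/\bar v)^{-\gamma}\quad(v>\bar v).$$
For $v\le\bar v$, condition $\mathcal D(\gamma,A_*)$ and Potter's bounds give
$$|g(v)-\gamma|\le C\{A_*(n/v)+1/U(n/v)\}\le Cv^{-1/2}.$$
The middle term is also at most $\alpha$ for $n$ large.

Let $\bar u=ck^*$. By (3) and Lemma 1, $\theta_0(\bar u)<\bar v$ for $n$ large, and $\theta(\bar u)<\bar v$ with probability tending to one. Comparing (1) with (8) and with Lemma 4 then shows that
$$\xi_{1-t/n}=\mu+x_0(ct^*),\qquad\check\xi(t)=\mu+x(ct^*),\qquad1\le t\le k.\tag{12}$$

Set $\kappa=x_0/(x_0+\mu)$ on $[1,\bar u]$. On this interval $x_0+\mu\ge U(n/\bar v)\ge\sqrt k/C$, and $u|x_0'|\le x_0$ by (2). Hence $|\kappa-1|+u|\kappa'|\le Ck^{-1/2}$. Extend $\kappa$ linearly to the value $1$ at $2\bar u$, and by $1$ afterwards. Then $(R,\kappa)\in\mathcal R$ for $n$ large, with $C_0$ independent of $n$.

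Take $W_n=W$ from Proposition 2. By (12),
$$\check\xi(t)/\xi_{1-t/n}-1=y(ct^*)=\mathcal TW_n(ct^*)+O_{\mathbb P}(t^{-3/2}\ell(t)^4).$$
By Lemma 4(ii), replacing $\check\xi(t)$ by $\widetilde\xi_{1-t/n}$ causes a relative error $O_{\mathbb P}((nk)^{-1/2})=o_{\mathbb P}(k^{-3/2})$. Moreover $t^*-t=O(k^2/n)=o(1)$, and (F1) gives
$$(\mathcal TW_n)'(u)=(1-\gamma)\Big\{\frac{\gamma W_n(u)}{u^2}-\frac{\mathcal TW_n(u)}u\Big\}=O_{\mathbb P}(u^{-3/2}h(u)).$$
We may therefore replace $t^*$ by $t$, which proves the first expansion.

For the second, $V_n(t)-t=O_{\mathbb P}(\sqrt t\,h(t))$ and $t/V_n(t)=O_{\mathbb P}(1)$. Hence
$$\log\frac{\widehat q_{1-t/n}}{q_{1-t/n}}=-\int_t^{V_n(t)}\{\gamma+O(v^{-1/2})\}\frac{dv}v=-\gamma\frac{V_n(t)-t}t+O_{\mathbb P}\Big(\frac{h(t)^2}t\Big),$$
and Proposition 2 applies. ∎

**Proof of Theorem 3.** The idea is that second differences of the expectile process, with a step slightly below $\sqrt k$, have a detectable skewness.

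Keep the notation of the previous proof, and let $\pi_n$ be the probability that the supremum in the theorem is at most $ak^{-3/2}$. On $\mathcal I=[0.6ck,0.9ck]$, define the Gaussian process $G(ct^*)=\xi_{1-t/n}(1+G_n(t))-\mu$. By (12) and Lemma 4(ii), with probability at least $\pi_n-o(1)$,
$$|x-G|\le3ak^{-3/2}x_0\quad\text{on }\mathcal I.\tag{13}$$

Let $L=\lambda\sqrt k$, where $\lambda\in(0,1)$ will be chosen later. Put $m=\lfloor0.1ck/L\rfloor$ and $a_j=0.6ck+3jL$ for $0\le j<m$. Define the linear functionals
$$X_j(\phi)=\frac{a_j^2\,\{\phi(a_j+2L)-2\phi(a_j+L)+\phi(a_j)\}}{\gamma(1-\gamma)\,x_0(a_j)\,L^{3/2}}.$$
On the event (13),
$$|X_j(x)-X_j(G)|\le Ca\lambda^{-1}L^{-1/2}.\tag{14}$$

**Step 1: reduction to independent variables.** Doob's inequality on dyadic intervals gives $\widetilde N(v)=O_{\mathbb P}(k^\alpha v^{1/2-\alpha})$ uniformly in $v\le\bar v$. As $\gamma+2\alpha<1/2$, (3) shows that for some $K$ the event
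$$\Omega_K=\{|\chi(v)-v|+|\widetilde N(v)|\le K\sqrt k\ \text{ for all }v\in[ck/2,ck]\}$$
has probability at least $0.95$ for $n$ large. In the rest of this step we work on $\Omega_K$, with $n$ large and with constants that do not depend on $\lambda$.

On $\mathcal I$, both $S/u$ and $x/x_0$ are $1+O(k^{-1/2})$. By (2), so is $\chi'$ on $[ck/2,ck]$. Again by (2), $x'$ jumps by $\gamma(1-\gamma)x(u)/(S(u-)S(u))$ at each point $u=\chi(\Gamma_i)$, and has derivative $2\gamma^2x/S^2$ elsewhere.

The second difference in $X_j(x)$ equals $L\int\Lambda((u-a_j)/L)\,dx'(u)$, where $\Lambda(r)=(1-|r-1|)_+$. Let $\nu_j$ be the number of points of $N$ in $(\theta(a_j),\theta(a_j)+2.5L]$. These windows are disjoint and contain all the points that contribute, and $\sum_j\nu_j\le Ck$. Therefore
$$L^{1/2}X_j(x)=\sum_i\Lambda\Big(\frac{\chi(\Gamma_i)-a_j}L\Big)+\frac{2\gamma L}{1-\gamma}+O\big(k^{-1/2}(L+\nu_j)\big).$$
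As $\Lambda$ is Lipschitz and $\chi'=1+O(k^{-1/2})$, we may replace $\chi(\Gamma_i)-a_j$ by $\Gamma_i-\theta(a_j)$ within the same error.

Define stopping times by $\varsigma_0=\theta(a_0)$ and $\varsigma_j=\max(\theta(a_j),\varsigma_{j-1}+2L)$. They equal $\theta(a_j)$ on $\Omega_K$. Put
$$\Xi_j=L^{-1/2}\int_0^{2L}\Lambda(v/L)\,d\widetilde N(\varsigma_j+v).$$
We have shown that, on $\Omega_K$,
$$\sum_j\Big|X_j(x)-\Xi_j-\frac{1+\gamma}{1-\gamma}L^{1/2}\Big|\le Ck^{1/2}L^{-1/2}\le C\lambda\,mL^{-1/2}.\tag{15}$$
On the whole space, the strong Markov property makes the $\Xi_j$ independent and identically distributed. Since $\int\Lambda^2=2/3$ and $\int\Lambda^3=1/2$, for fixed $z$,
$$\log\mathbb E\,e^{iz\Xi_j}=-\frac{z^2}3-\frac{iz^3}{12\sqrt L}+O(1/L).$$

**Step 2: comparison with a symmetric process.** Take three independent copies of the whole construction, and write $\phi^\dagger=\phi^{(1)}+\phi^{(2)}-2\phi^{(3)}$. This operation cancels deterministic terms. In particular $G^\dagger$ is a centered Gaussian process, so by symmetry
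$$\mathbb P\Big(\sum_j\sin X_j(G^\dagger)>0\Big)\le\frac12.\tag{16}$$

On the other hand, $\log\mathbb E\exp(i\Xi_j^\dagger)=-2+i/(2\sqrt L)+O(1/L)$. Hence $\mathbb E\sin\Xi_j^\dagger\ge2\delta L^{-1/2}$ for $n$ large, with $\delta=e^{-2}/5$. By Chebyshev's inequality,
$$\mathbb P\Big(\sum_j\sin\Xi_j^\dagger<\delta mL^{-1/2}\Big)\le\frac L{\delta^2m}\le C\lambda^2 .$$
If $\Omega_K$ and (13) hold for all three copies, then (14) and (15) give
$$\Big|\sum_j\sin X_j(G^\dagger)-\sum_j\sin\Xi_j^\dagger\Big|\le C(\lambda+a/\lambda)\,mL^{-1/2}.$$

Choose $\lambda$, and then $a$, so small that $C\lambda^2\le0.05$ and $C(\lambda+a/\lambda)<\delta$. These choices do not depend on $G_n$. The event in (16) then has probability at least $\pi_n^3-0.2-o(1)$. Therefore $\limsup\pi_n^3\le0.7$, and so $\limsup\pi_n<0.9$. ∎

**Proof of Corollary 2.** Put $p_n(s)=\xi_{1-ks/n}/\mathrm{XES}_{\tau_n}$. By regular variation and Potter's bounds, $p_n(s)\to(1-\gamma)s^{-\gamma}$ and $p_n(s)\le Cs^{-\gamma-\varepsilon}$. Take $\varepsilon$ with $\gamma+2\varepsilon<1/2$. By Corollary 1(i), the statistic equals
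$$\int_0^1p_n(s)\sqrt k\,Z_n(ks)\,ds+o_{\mathbb P}(1).$$
The law of the process $\sqrt kZ_n(k\,\cdot)$ does not depend on $n$, and $\mathbb E|\sqrt kZ_n(ks)|=Cs^{-1/2}$. By dominated convergence and Fubini's theorem, the limit in distribution is
$$(1-\gamma)\gamma^2\sqrt c\int_0^1W(v)\,v^{-\gamma-1}\log(1/v)\,dv .$$
The integral is centered Gaussian with variance $2(3-4\gamma)/\{(1-\gamma)^2(1-2\gamma)^3\}$, which gives the result. ∎
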